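# The price of packet loss in event-triggered control with bounded delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider exponential estimation and stabilization of an undisturbed linear plant over a channel that delays packets by at most $\gamma$ and drops them adversarially. The channel carries one packet at a time and acknowledges receptions. In every time window, losses are limited by a rate per unit time, a fraction of the packets sent, and a burst allowance $\kappa$. Packets have at most $\bar g$ bits and may be empty. When the loss budget cannot block the channel forever, we find the least worst-case payload rate over all triggering strategies, in the limit $\kappa,\bar g\to\infty$ with $\bar g^{1/\kappa}\to q$. This rate is zero exactly up to an explicit critical delay. With unlimited packet size it stays strictly below the rate of the data-rate theorem, even though lost bits are counted. With limited size, losses can force it above that rate, and the penalty is an explicit function of $q$. The results cover vector plants with arbitrary eigenvalues.

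## I. Introduction

When a feedback loop is closed over a digital network, the controller must learn about the plant as fast as the plant generates uncertainty. Data-rate theorems [1], [2] make this precise. For a scalar plant with growth rate $A$, convergence at exponential rate $\sigma$ requires $h=(A+\sigma)/\ln 2$ bits per second.

With event triggering, some of these bits can be carried by the transmission times. This was observed in [3], and developed for small delays in [4], [5] and for encoders with a free symbol in [6]. Khojasteh, Tallapragada, Cortés and Franceschetti [7] treated every delay bound $\gamma$. For one threshold rule on a lossless channel, they proved a necessary payload rate, assuming limited quantizer precision, and a sufficient one [7, Theorems 2 and 3]. Both vanish for small $\gamma$, they differ for intermediate $\gamma$, and both tend to $h(1+A/\sigma)$ as $\gamma\to\infty$. Later work added disturbances and complex gains [8], and random delays [9]. Channel errors are among the open directions named in [7].

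Packet loss is especially harmful to timing information, because a lost packet looks like deliberate silence. Random dropouts are studied in [10]. For denial-of-service attacks with a budget in every time window [11], the work [12] shows that periodic transmission succeeds at the data-rate bound divided by the guaranteed fraction of successful attempts. It also varies the packet size to save bits when attacks are light. Window-constrained channels in discrete time are studied in [13], [14]. Feedback codes for the adversarial Z-channel, in which a pulse can be turned into silence, are constructed in [15]. To our knowledge, none of these works determines the least payload rate when delay, loss and timing information are all present.

Our main contribution, Theorem 3, is a formula for this rate. It replaces the two bounds of [7] by matching ones that hold over all triggering strategies, need no precision assumption, and allow adversarial loss. The formula reflects two effects:

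- Short packets and silence supply timing information, which losses degrade. This fixes the critical delay.
- Long packets can be enlarged after each loss, so that the channel spends its budget on the cheaper attempts. The benefit is governed by $\bar g^{1/\kappa}$, so packets must be exponentially long in the burst allowance to gain anything in this way.

For lossy channels the formula is exact in the limit of large $\kappa$ and $\bar g$. At fixed values we obtain bounds. As in [7], the delay bound does not depend on the packet size and the sensor learns the reception times.

The proofs use several known ideas. Adversarial delay as a limit on time resolution appears in [16], [17]. The duality in Lemma 2 is a weighted form of the one behind Shannon's zero-error feedback capacity [18], and weighting candidates by their error counts goes back to Berlekamp [19]. Steering a multiplier by a backlog follows Blackwell [20] and Neely [21]. Exponential thresholds are familiar from online admission control [22], and enlarging packets after a loss is a form of the gambler's doubling strategy. List decoding followed by a short feedback phase follows Ahlswede [23] and Elias [24].

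*Notation.* We write $\log$ for the base-2 logarithm, $[a]_+=\max\{a,0\}$, and $m$ for Lebesgue measure. The set of finite binary strings, including the empty one, is $\mathcal W$, and $g(w)$ is the length of $w$. The symbol $\star$ denotes silence, with $g(\star)=0$.

## II. Problem formulation

### A. System model

Until Section V the plant is scalar:
$$\dot x=Ax+Bu,\qquad A>0,\quad B\neq0,\quad |x(0)|\le L. \tag{1}$$
We fix $L>0$ and $\sigma>0$, and put $h=(A+\sigma)/\ln2$.

A packet is a string of at most $\bar g$ bits, where $1\le\bar g\le\infty$. The $k$th packet is sent at time $t_s^k$. Either it arrives intact at a time $t_c^k\in[t_s^k,t_s^k+\gamma]$, where $\gamma>0$, or it is lost and the controller observes nothing. Receptions are acknowledged instantly. The sensor waits for the acknowledgment or for the time-out:
$$t_s^{k+1}>t_c^k\ \text{ after a delivery},\qquad t_s^{k+1}>t_s^k+\gamma\ \text{ after a loss}. \tag{2}$$

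Let $N[s,t]$ be the number of packets sent in $[s,t]$, and $E[s,t]$ the number of those that are lost. A realization of delays and losses is *permitted* if
$$E[s,t]\le\kappa+\alpha(t-s)+\varepsilon N[s,t]\qquad\text{for all }0\le s\le t. \tag{3}$$
Here $\kappa,\alpha\ge0$ and $0\le\varepsilon<1$. The channel of [7] is the case $\kappa=\alpha=\varepsilon=0$, $\bar g=\infty$. We put
$$p=\alpha\gamma,\qquad \beta=1-p-\varepsilon .$$
Thus $\beta$ is the long-run fraction of packets that must get through if one is sent about every $\gamma$ seconds.

### B. Triggering strategies and controllers

A *scheme* consists of deterministic causal rules for the sensor and the controller, which share a clock and know all parameters. The sensor decides whether and what to send at time $t$ from the state trajectory up to $t$ and the earlier acknowledgments. The controller computes $u(t)$ and an estimate $\hat x(t)$ from its *record*, that is, the packets received in $[0,t]$ and their reception times. For a fixed record, the transmissions are assumed to be Borel functions of $x(0)$.

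Let $z=x-\hat x$. A scheme is *admissible* if, for some constant $M$,
$$|z(t)|\le Me^{-\sigma t} \tag{4}$$
for all $t\ge0$, all initial conditions and all permitted realizations. A scheme that ensures $|x(t)|\le Me^{-\sigma t}$ is admissible with $\hat x=0$. Our necessary conditions therefore apply to stabilization too.

### C. Information transmission rate

Let $b_s(t)$ be the total length of the packets sent in $[0,t]$, including lost ones. As in [7], the information transmission rate is $R_s=\limsup_{t\to\infty}b_s(t)/t$. We study
$$R(\kappa,\bar g)=\inf_{\text{admissible schemes}}\ \sup_{x(0),\ \text{permitted realizations}}R_s .$$

## III. Necessary condition on the access rate

The plant enters the lower bound only through the standard volume estimate; see [1] and [7, Theorem 1].

**Lemma 1.** *Every admissible scheme has a constant $M'$ with the following property. Let $\Omega$ be a Borel set of initial conditions that can all produce the same record on $[0,t]$ under permitted realizations. Then $m(\Omega)\le M'2^{-ht}$.*

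*Proof.* Two points $x_0,x_0'\in\Omega$ receive the same input and have the same estimate. By (4), $e^{At}|x_0-x_0'|\le2Me^{-\sigma t}$. ∎

**Remark 1.** If $\beta\le0$ and $\kappa\ge1$, no scheme is admissible. Indeed, if every packet is lost, (2) gives $N[s,t]\le1+(t-s)/\gamma$, so (3) holds. All initial conditions then produce the empty record, contradicting Lemma 1. •

**From now on we assume $\beta>0$.**

## IV. Necessary and sufficient conditions on the transmission rate

We first define the rate that appears in both conditions. For $0<\theta\le1$ and $\mu>0$, let
$$Z(\theta,\mu)=\theta^{p}\min_{\zeta\ge1}\Big\{\zeta+\sum_{g=0}^\infty2^g\big[\theta^\varepsilon2^{-\mu g}-\theta\zeta\big]_+\Big\},\qquad \Psi(\mu)=\sup_{0<\theta\le1}\log Z(\theta,\mu). \tag{5}$$
Let
$$\mu_q=\frac{1-q^{-\beta}}{1-q^{-1}}\quad(1<q<\infty),\qquad \mu_1=\beta,\qquad\mu_\infty=1 .$$
Since $\mu_q$ is a chord slope of the concave function $x^\beta$, it is continuous and nondecreasing on $[1,\infty]$. It is strictly increasing if $\beta<1$. Define
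$$\boxed{\,R^*(q)=\sup_{\mu>\mu_q}\ \frac1\mu\Big[h-\frac{\Psi(\mu)}\gamma\Big]_+\,} \tag{6}$$

Both proofs divide time into slots. In a slot, the sensor emits $a\in\mathcal W\cup\{\star\}$ and the controller observes $y\in\{a,\star\}$. The *charge* of the slot is
$$\chi(\star,\star)=-p,\qquad\chi(w,w)=\beta-1,\qquad\chi(w,\star)=\beta\qquad(w\in\mathcal W).$$
If $n$ slots contain $N$ packets, of which $E$ are lost, their total charge is $E-\varepsilon N-pn$. Given $\theta$ and $\mu$, put
$$\varphi(a,y)=2^{\mu g(a)}\theta^{\chi(a,y)}\quad\text{if }y\in\{a,\star\},\qquad \varphi(a,y)=0\quad\text{otherwise}.$$

Write $c_w=\theta^\varepsilon2^{-\mu g(w)}$. A *selection* is a finitely supported $s:\mathcal W\to[0,1]$ with $\theta\sum_ws_w\le1$. Its value is
$$Z_s=\theta^p\Big(1-\theta\sum_ws_w+\sum_ws_wc_w\Big).$$

**Lemma 2.** *Fix $\theta$ and $\mu$, and write $Z=Z(\theta,\mu)$.*

*(i) $Z=\max_sZ_s$.*

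*(ii) Some probability distribution $Q$ on $\mathcal W\cup\{\star\}$ satisfies $\sum_yQ(y)\varphi(a,y)\ge1/Z$ for all $a$.*

*(iii) For a selection $s$, the probability distribution*
$$P_s(\star)=\theta^p\Big(1-\theta\sum_ws_w\Big)\Big/Z_s,\qquad P_s(w)=\theta^ps_wc_w/Z_s$$
*satisfies $\sum_aP_s(a)\varphi(a,y)\le1/Z_s$ for all $y$.*

*Proof.* For every selection and every $\zeta\ge1$,
$$\zeta+\sum_w[c_w-\theta\zeta]_+\ \ge\ \zeta\Big(1-\theta\sum_ws_w\Big)+\sum_ws_wc_w\ \ge\ \theta^{-p}Z_s .$$
Only finitely many $c_w$ are at least $\theta$. The left side is therefore convex and piecewise linear on $[1,\infty)$, and it has a minimizer $\zeta$. Its subgradients there are the numbers $1-\theta\sum_ws_w$, where $s_w=1$ if $c_w>\theta\zeta$, $s_w=0$ if $c_w<\theta\zeta$, and $s_w\in[0,1]$ otherwise. By optimality, one of these numbers is nonnegative, and is zero if $\zeta>1$. For that $s$ both inequalities are equalities. This proves (i).

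Next, note that
$$\varphi(\star,\star)=\theta^{-p},\qquad\varphi(w,w)=\theta^{-p}/c_w,\qquad\varphi(w,\star)=\theta^{1-p}/c_w .$$
For (ii), take $Q(\star)=\theta^p\zeta/Z$ and $Q(w)=\theta^p[c_w-\theta\zeta]_+/Z$. The sum equals $\zeta/Z$ for $a=\star$, and $\max\{c_w,\theta\zeta\}/(c_wZ)$ for $a=w$. In (iii), the sum equals $s_w/Z_s$ for $y=w$, and $1/Z_s$ for $y=\star$. ∎

**Lemma 3.** *The function $\Psi$ is convex and nonincreasing, and it is finite on $(\beta,\infty)$. As $\mu\to\infty$ it tends to*
$$C=\sup_{0<\theta\le1}\log\big(\theta^p(1+\theta^\varepsilon-\theta)\big)>0. \tag{7}$$
*If $\beta<1$, then $\Psi(\beta)\le\log\big(1+1/(1-2^{\beta-1})\big)$. The function $R^*$ is finite, nonincreasing and continuous on $[1,\infty]$.*

*Proof.* Each $\log Z_s$ is convex and nonincreasing in $\mu$, hence so is $\Psi$. Selecting only the empty string gives $\Psi\ge C$. Taking $\zeta=1$ in (5) gives
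$$Z\le2^C+\sum_{g\ge1}2^{(1-\mu)g}.$$
This proves the limit, and finiteness for $\mu>1$. The function inside the logarithm in (7) has value $1$ and derivative $-\beta$ at $\theta=1$, so $C>0$.

Let $\beta<1$, and take $\mu=\beta$ and $\zeta=\theta^{-p}$ in (5). Only terms with $2^g<1/\theta$ are positive. Their sum is at most
$$\theta^\varepsilon\sum_{2^g<1/\theta}2^{(1-\beta)g}\le\frac{\theta^{-p}}{1-2^{\beta-1}},$$
which bounds $\Psi(\beta)$.

Clearly $R^*$ is nonincreasing and at most $h/\beta$. If $\beta=1$, it is constant. Otherwise, it is right-continuous because the supremum in (6) is over an open half-line. It is left-continuous because $\Psi$ is continuous on $(\beta,\infty)$. ∎

We shall use the following identities twice. For $1<q<\infty$ and $\rho=1/(q^\beta-q^{\beta-1})$,
$$\rho\,(q^\beta-1)=\mu_q,\qquad\rho\,(q^{\beta-1}-1)=\mu_q-1. \tag{8}$$

### A. Necessary condition on the transmission rate

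In this subsection $1<q\le\infty$. If $q<\infty$, we assume $\bar g<\infty$. If $q=\infty$, we read $\log_q\bar g$ as $0$ for every $\bar g$.

Let the slots be $[0,\gamma]$ and $((j-1)\gamma,j\gamma]$ for $j\ge2$. We use only realizations in which each packet is lost or is delivered at the end of its slot. By (2), each slot then contains at most one transmission. The record at time $j\gamma$ is the output sequence $y_1,\dots,y_j$. For fixed $y_1,\dots,y_{j-1}$, the symbol $a_j$ is a Borel function of $x(0)$.

Given $g_0\ge1$, call a packet *long* if it has more than $g_0$ bits. Call a slot *ordinary* if it contains no long packet. We treat long packets first.

**Lemma 4.** *There are a causal rule for dropping long packets and a potential $\Phi\ge0$, which starts at a fixed value $\Phi_0$ and changes only at long packets, such that:*

*(i) a long packet of $g$ bits changes the potential by $\Delta\Phi\le\mu_qg$ if it is lost, and by $\Delta\Phi\le(\mu_q-1)g$ if it is delivered;*

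*(ii) any sequence of successive long packets has total charge at most $2+\log_q\bar g$.*

*Proof.* For $q=\infty$, deliver every long packet and take $\Phi=0$.

For $q<\infty$, let $b$ be the total charge of the long packets so far. Drop the next long packet if and only if its size satisfies $g>g_0q^{b-1}$. A delivery requires $b>1$, and a loss requires $b<1+\log_q\bar g$. Hence $0\le b\le2+\log_q\bar g$ at all times, which gives (ii).

Put $\Phi=\rho g_0q^{b-1}$. By (8), a loss gives $\Delta\Phi=\mu_qg_0q^{b-1}\le\mu_qg$. A delivery gives $\Delta\Phi=(\mu_q-1)g_0q^{b-1}\le(\mu_q-1)g$. ∎

Ordinary slots need a different argument. Initial conditions with the same record may have consumed different amounts of the loss budget. After each block of slots, we keep a subset on which the charge of the ordinary slots is the same.

Fix $\mu>\mu_q$ and $\delta>0$, and write $\Psi=\Psi(\mu)$. Put $\eta=(\mu-\mu_q)/2$ and $\delta'=(1-2^{-\delta})/2$. Choose positive integers $g_0$ and $n$ with
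$$\delta'(1-2^{-\eta})2^{\eta g_0}\ge1,\qquad\log\frac{4(n+1)^3}{1-2^{-\delta}}\le n\delta. \tag{9}$$
Then choose $\theta_0\in(0,1]$ such that
$$Z_0(\theta):=\theta^p\Big(1+\sum_{g(w)\le g_0}c_w\Big)\le2^{\Psi+\delta}\qquad\text{for }0<\theta\le\theta_0. \tag{10}$$
If $p+\varepsilon>0$, this is possible because $\limsup_{\theta\to0}Z_0(\theta)\le1$. If $p=\varepsilon=0$, then $Z_0$ is constant. Selecting all strings of length at most $g_0$ and letting $\theta\to0$ shows that $Z_0\le2^\Psi$, so we take $\theta_0=1$.

**Lemma 5.** *Let $\Omega$ be a compact set of positive measure whose points have produced the same outputs so far, with long packets handled as in Lemma 4. Let $0<\theta\le1$. Then there are outputs for the next $n$ slots, a compact set $\Omega'\subseteq\Omega$ of positive measure, and a number $X\in[-n,n]$, such that for every $x(0)\in\Omega'$:*

*(i) these outputs arise from a loss pattern that follows the rule of Lemma 4;*

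*(ii) the ordinary slots of the block have total charge $X$, and $X\le0$ if $\theta\le\theta_0$;*

*(iii) if $G$ is the payload of the block and $\Delta\Phi$ is the change of potential over it, then*
$$\log\frac{m(\Omega)}{m(\Omega')}\le(1+\delta)(\mu G-\Delta\Phi)+X\log\theta+n(\Psi+3\delta). \tag{11}$$

*Proof.* Give each possible output of a slot a weight, as follows.

- For a long packet of $g$ bits, the output prescribed by Lemma 4 has weight $2^{\mu g-\Delta\Phi}$, where $\Delta\Phi$ is the change in that slot. Other outputs have weight $0$.
- In an ordinary slot with $\theta>\theta_0$, the output $y$ has weight $\varphi(a,y)$.
- In an ordinary slot with $\theta\le\theta_0$, the output $y=a$ has weight $\varphi(a,a)$. Other outputs have weight $0$.

If $\theta>\theta_0$, let $Q$ be given by Lemma 2(ii). Otherwise, let $Q(a)=1/(Z_0(\theta)\varphi(a,a))$ on the symbols that are not long packets; these numbers sum to one. In both cases, the $Q$-average weight of an ordinary slot is at least $2^{-\Psi-\delta}$. Define a probability distribution $Q'$ by
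$$Q'(\star)=2^{-\delta}Q(\star)+\delta',\qquad Q'(w)=2^{-\delta}Q(w)+\delta'(1-2^{-\eta})2^{-(1+\eta)g(w)} .$$
By Lemma 4(i), the $Q'$-average weight for a long packet is at least $\delta'2^{2\eta g}$ if it is to be lost. It is at least $\delta'(1-2^{-\eta})2^{\eta g}$ if it is to be delivered. Both numbers are at least $1$ by (9). So every slot has $Q'$-average weight at least $2^{-\Psi-2\delta}$, whatever the past.

For $x(0)\in\Omega$ and an output word $\mathbf y$ of length $n$, let $W(x(0),\mathbf y)$ be the product of the slot weights, set to zero as soon as one factor vanishes. Averaging over the outputs from last to first gives
$$\sum_{\mathbf y}Q'^{\,n}(\mathbf y)\,W(x(0),\mathbf y)\ge2^{-n(\Psi+2\delta)}. \tag{12}$$
When $W>0$, property (i) holds and $W=2^Y\theta^X$. Here $X$ is the charge of the ordinary slots, and $Y=\mu G-\Delta\Phi$, which is nonnegative by Lemma 4(i). The number $X$ takes at most $(n+1)^3$ values. If $\theta\le\theta_0$, no ordinary slot has a loss, so $X\le0$.

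Let $\Omega_{\mathbf y,X,i}$ be the Borel subset of $\Omega$ on which $W(\cdot,\mathbf y)>0$, the ordinary charge is $X$, and $\lfloor Y\rfloor=i$. Integrating (12) gives
$$\sum_{\mathbf y}Q'^{\,n}(\mathbf y)\sum_{X,i}m(\Omega_{\mathbf y,X,i})\,2^{i+1}\theta^X\ge2^{-n(\Psi+2\delta)}m(\Omega).$$
The numbers $(n+1)^{-3}(1-2^{-\delta})2^{-\delta i}$ sum to at most one over the pairs $(X,i)$. Hence some triple satisfies
$$m(\Omega_{\mathbf y,X,i})\,2^{i+1}\theta^X\ge\frac{(1-2^{-\delta})2^{-\delta i}}{(n+1)^3}\,2^{-n(\Psi+2\delta)}m(\Omega).$$
Let $\Omega'$ be a compact subset of this set with at least half its measure. Then (11) follows from $i\le Y$ and (9). ∎

We now vary $\theta$ from block to block so that the budget holds in every window.

**Theorem 1.** *Let $\beta>0$, $1<q\le\infty$ and $0\le R<R^*(q)$. There is a constant $\kappa_0$, independent of $\bar g$ and of the scheme, with the following property. If $\kappa\ge\kappa_0+\log_q\bar g$, then every admissible scheme has an initial condition and a permitted realization for which*
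$$\liminf_{t\to\infty}b_s(t)/t\ge R .$$

*Proof.* Choose $\mu>\mu_q$ and $\delta>0$ with
$$\frac{h\gamma-\Psi(\mu)-4\delta}{(1+\delta)\mu\gamma}\ge R. \tag{13}$$
Choose $g_0,n,\theta_0$ as above, and put $V=n/(2\delta)$. Start from $\Omega_0=[-L,L]$ and $v_0=0$. In block $k=0,1,\dots$, apply Lemma 5 to $\Omega_k$ with $\theta=2^{-v_k/V}$. Call the resulting set $\Omega_{k+1}$ and the charge $X_k$, and put
$$v_{k+1}=[v_k+X_k]_+ .$$

*The losses are permitted.* If $v_k\ge V\log(1/\theta_0)$, then $X_k\le0$. Hence $v_k\le\bar v:=V\log(1/\theta_0)+n$ for all $k$, and $X_j+\dots+X_k\le v_{k+1}-v_j\le\bar v$. A run of consecutive slots consists of whole blocks and at most two partial ones. With Lemma 4(ii), its total charge is at most $\bar v+2n+2+\log_q\bar g$.

Consider a window $[s,t]$ containing a transmission. The run from the slot of its first packet to the slot of its last packet has at most $(t-s)/\gamma+2$ slots. Therefore
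$$E[s,t]-\varepsilon N[s,t]-\alpha(t-s)\le\bar v+2n+2+\log_q\bar g+2p .$$
So (3) holds with $\kappa_0=\bar v+2n+4$. It also holds if, for a point of $\Omega_k$, we stop after $k$ blocks and deliver all later packets, since the later charges are nonpositive. Lemma 1 now gives
$$m(\Omega_k)\le M'2^{-hkn\gamma}. \tag{14}$$

*The payload is large.* The sets $\Omega_k$ are nested, compact and nonempty. Take $x(0)$ in their intersection, with the realization just constructed. From $v_{j+1}^2\le v_j^2+2v_jX_j+n^2$ we get
$$-\sum_{j<k}\frac{v_jX_j}V\le\frac{kn^2}{2V}=kn\delta .$$
Sum (11) over the first $k$ blocks. The potential telescopes and is nonnegative, so
$$\log\frac{m(\Omega_0)}{m(\Omega_k)}\le(1+\delta)\big(\mu\,b_s(kn\gamma)+\Phi_0\big)+kn(\Psi+4\delta).$$
With (13) and (14), this gives $b_s(kn\gamma)\ge Rkn\gamma-O(1)$. Since $b_s$ is nondecreasing, the theorem follows. ∎

### B. Phase transition behavior

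We next describe the rate $R^*$, which Section IV-C shows to be tight.

**Proposition 1.** *Let $\beta>0$ and $1\le q\le\infty$.*

*(i) $R^*(q)=0$ if and only if $h\gamma\le C$.*

*(ii) We have*
$$h-\frac{\Psi(\mu_q)}\gamma\ \le\ \mu_qR^*(q)\ \le\ \Big[h-\frac C\gamma\Big]_+ . \tag{15}$$
*In particular, $R^*(\infty)<h$.*

*(iii) Let $\beta<1$ and $q>1$, and let $-r_q$ be the right derivative of $\Psi$ at $\mu_q$. The first inequality in (15) is an equality whenever $h\gamma\ge\Psi(\mu_q)+\mu_qr_q$.*

*(iv) If $\alpha>0$, then $R^*(\infty)\to h$ as $\gamma\uparrow(1-\varepsilon)/\alpha$.*

*Proof.* Parts (i) and (ii) follow from (6), because $\Psi$ decreases to $C>0$.

In (iii) we have $\mu_q>\beta$, so $r_q$ is finite. Put $H=h\gamma-\Psi(\mu_q)\ge\mu_qr_q$. For $\mu>\mu_q$, convexity gives
$$h\gamma-\Psi(\mu)\le H+r_q(\mu-\mu_q)\le H\mu/\mu_q .$$

For (iv), take $\zeta=\theta^{\varepsilon-1}$ and then $\zeta=1$ in (5). This gives
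$$Z(\theta,1)\le\theta^{-\beta}\qquad\text{and}\qquad Z(\theta,1)\le\theta^p\big(2+\log(1/\theta)\big).$$
There is $\theta_1\in(0,1)$ such that the second bound is at most $1$ for all $\theta\le\theta_1$ and $p\ge(1-\varepsilon)/2$. For such $p$, we get $\Psi(1)\le\beta\log(1/\theta_1)$, which tends to zero with $\beta$. Now apply (15). ∎

Since $C$ is nonincreasing in $\gamma$, part (i) defines a single critical delay. The maximization in (7) is elementary when only one type of loss is present:
$$C=(1+p)\log\frac2{1+p}+p\log p\quad(\varepsilon=0),\qquad C=\log\big(1+(1-\varepsilon)\varepsilon^{\varepsilon/(1-\varepsilon)}\big)\quad(\alpha=0).$$
The first expression is the rate achieved by the feedback codes of [15]. The second is the Shannon capacity of the Z-channel.

When $\alpha>0$ there is a second transition. With unlimited packets, the rate approaches $h$ from below as $\gamma\uparrow(1-\varepsilon)/\alpha$. At that delay, by Remark 1, no rate suffices once $\kappa\ge1$.

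When $\alpha=0$ and $\varepsilon>0$, the function $\Psi$ does not depend on $\gamma$. Lemma 3 and (15) then give
$$\lim_{\gamma\to\infty}R^*(q)=h/\mu_q. \tag{16}$$
This limit decreases from $h/(1-\varepsilon)$ at $q=1$ to $h$ at $q=\infty$.

### C. Sufficient condition on the transmission rate

We now use slots of length $\tau>\gamma$, with $\alpha\tau+\varepsilon<1$. The sensor transmits only at the start of a slot. Then (2) holds, and both ends know the output of a slot before the next one begins.

In Lemmas 6 and 7, the quantities $\beta,\chi,\varphi,Z_s,\mu_q,\rho$ are computed with $p=\alpha\tau$. By (3),
$$\text{every run of consecutive slots has total charge at most }\kappa. \tag{17}$$

Call a pair $(r,I)$ *feasible* if the following holds for every $\delta>0$ and all large $n$. Some protocol conveys any one of at least $2^{n(I-\delta)}$ messages without error, using at most $n$ slots and $n(r+\delta)$ payload bits, under every permitted realization. Since (17) holds for every run, protocols can be concatenated. Convex combinations of feasible pairs are therefore feasible.

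**Lemma 6.** *Fix $\theta$, $\mu$ and a selection $s$ supported on strings of length at most $\bar g$. Put*
$$r=\sum_aP_s(a)g(a),\qquad I=\log Z_s+\mu r. \tag{18}$$
*Then $(r,I)$ is feasible for every $\kappa$, using only selected strings and empty packets.*

*Proof.* We may assume $I>0$. Take $\delta>0$ with $(\mu+2)\delta<I$. Let $\mathcal A$ consist of $\star$ and the support of $s$. Let $\mathcal T\subseteq\mathcal A^n$ be the set of words whose payload is within $n\delta$ of $nr$. For large $n$, we have $P_s^n(\mathcal T)\ge1/2$.

Say that a word $\mathbf a$ *explains* $\mathbf y$ if $y_j\in\{a_j,\star\}$ for all $j$ and the total charge is at most $\kappa$. If $\mathbf a\in\mathcal T$ explains $\mathbf y$, then $\prod_j\varphi(a_j,y_j)\ge2^{\mu n(r-\delta)}\theta^\kappa$. Lemma 2(iii) gives
$$\sum_{\mathbf a}P_s^n(\mathbf a)\prod_j\varphi(a_j,y_j)\le Z_s^{-n}.$$
Hence a word drawn from $P_s^n$ conditioned on $\mathcal T$ explains a fixed $\mathbf y$ with probability at most $\pi=2\theta^{-\kappa}2^{-n(I-\mu\delta)}$.

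Draw $U=\lceil2^{n(I-(\mu+2)\delta)}\rceil$ such words independently, one for each message. For large $n$, we have $U\pi\le2^{-n\delta}$. Fix an integer $\Lambda>\delta^{-1}\log|\mathcal A|$. The probability that some $\mathbf y\in\mathcal A^n$ is explained by the words of $\Lambda$ messages is at most $|\mathcal A|^n(U\pi)^\Lambda<1$. Fix a code for which this does not happen.

The sensor sends the word of its message. By (17), that word explains the output. Both ends know the output, so they can form the same ordered list of fewer than $\Lambda$ candidate messages.

Now use $\Lambda$ further windows of $J>\kappa/\beta$ slots each. If the message is $i$th on the list, the sensor sends an empty packet in every slot of window $i$ and is otherwise silent. By (17), at least one of these packets arrives, and it identifies the message. This phase uses no payload, and its length does not depend on $n$. Since $\delta$ can be arbitrarily small, the pair is feasible. ∎

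The second protocol sets the packet size according to the budget that the channel has consumed.

**Lemma 7.** *Let $1\le q<\infty$, and let $D$ be a positive integer with $2Dq^\kappa\le\bar g$. Then $(D,\mu_qD-1)$ is feasible.*

*Proof.* We may assume $\mu_qD>1$. Write the message in binary and pad it with zeros. The sensor keeps a counter $b$, initially $0$. In each slot it sends the first $g=\lceil Dq^b\rceil$ bits not yet delivered. It replaces $b$ by $b+\beta$ after a loss, and by $[b+\beta-1]_+$ after a delivery.

The counter equals the largest total charge of a run, possibly empty, that ends at the latest slot. So $b\le\kappa$ by (17), and $g\le2Dq^\kappa$.

For $q>1$, put $\Phi=\rho Dq^b$. By (8), a loss gives $\Delta\Phi=\mu_qDq^b\ge\mu_qg-1$. A delivery gives $\Delta\Phi\ge(\mu_q-1)Dq^b\ge(\mu_q-1)g$. Since $g\ge D$, in either case
$$(\text{bits delivered})+\Delta\Phi\ge(\mu_q-1/D)\,g .$$
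The potential is bounded. After a total payload $G$, at least $(\mu_q-1/D)G-O(1)$ bits have therefore been delivered, uniformly over realizations. The same holds for $q=1$, because (17) forces at least $\beta j-\kappa$ deliveries in $j$ slots.

Stop as soon as $G\ge Dn$. This takes at most $n$ slots, and then $G\le Dn+2Dq^\kappa$. The controller holds at least the first $(\mu_qD-1)n-O(1)$ bits. ∎

**Theorem 2.** *Let $\beta>0$, $1\le q<\infty$ and $R>R^*(q)$. There is a constant $D_0$ with the following property. For every $\kappa\ge0$ and $\bar g\ge D_0q^\kappa$, some admissible scheme satisfies*
$$b_s(t)\le Rt+O(1)\qquad\text{and}\qquad|x(t)|=O(e^{-\sigma t}),$$
*uniformly over initial conditions and permitted realizations. If $h\gamma<C$, then for every $\kappa$ there is such a scheme that sends only empty packets.*

*Proof. Choice of protocol.* Let $\mathcal P$ consist of the pairs (18), for all $\theta,\mu,s$, and the pairs $(D,\mu_qD-1)$, for all positive integers $D$. Evaluate them at $p=\alpha\gamma$. The choice $\theta=1$, $s=0$ shows that $(0,0)\in\mathcal P$.

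We claim that the convex hull of $\mathcal P$ meets the open quadrant $\{r<R\gamma,\ I>h\gamma\}$. Otherwise a line separates the two sets. It cannot be vertical, since $(0,0)\in\mathcal P$ and $R>0$. Thus, for some $\mu\ge0$,
$$I-\mu r\le h\gamma-\mu R\gamma\qquad\text{for all }(r,I)\in\mathcal P .$$
Letting $D\to\infty$ forces $\mu\ge\mu_q$. The pairs (18) with this $\mu$ give $\Psi(\mu)\le h\gamma-\mu R\gamma$, by Lemma 2(i). For every $\mu'>\mu$, it follows that
$$R^*(q)\ge\frac{h-\Psi(\mu')/\gamma}{\mu'}\ge\frac{\mu R}{\mu'} .$$
Letting $\mu'\downarrow\mu$ contradicts $R>R^*(q)$. This proves the claim.

Fix a finite convex combination that lies in the quadrant. It does not depend on $\kappa$, and its pairs depend continuously on $p$. For $\tau>\gamma$ close enough to $\gamma$, the same combination evaluated at $p=\alpha\tau$ satisfies $r<R\tau$ and $I>h\tau$. Let $D_0$ exceed the lengths of all selected strings and twice every $D$ in the combination. By Lemmas 6 and 7, $(r,I)$ is feasible when $\bar g\ge D_0q^\kappa$.

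Consequently there is $h'>h$ such that, for all large $n$ and $T=n\tau$,
$$\text{a frame of duration }T\text{ conveys one of at least }2^{h'T}\text{ messages with payload at most }RT. \tag{19}$$
If $h\gamma<C$, select only the empty string and take $\theta$ nearly optimal in (7). Lemma 6 then gives (19) with empty packets alone.

*Estimator and controller.* Let $\hat x(0)=0$, and let $\dot{\hat x}=A\hat x+Bu$ within frames. The sensor knows the record, so it can compute $z$. Put $L_k=Le^{-\sigma kT}$, and suppose $|z(kT)|\le L_k$, as holds for $k=0$.

Divide $[-L_k,L_k]$ into $\lceil2^{hT}\rceil$ equal cells. For large $T$, (19) lets the sensor convey the cell containing $z(kT)$ during the frame. At time $(k+1)T$, the controller adds $e^{AT}$ times the center of that cell to $\hat x$. Since $\dot z=Az$ within the frame, the new error is at most $e^{AT}2^{-hT}L_k=L_{k+1}$. By induction,
$$|z(t)|\le Le^{(A+\sigma)T}e^{-\sigma t},\qquad b_s(t)\le R(t+T).$$
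Finally, take $u=-K\hat x$ with $A-BK<-\sigma$. Then $\dot x=(A-BK)x+BKz$, so $|x(t)|=O(e^{-\sigma t})$. ∎

The two conditions together give the main result.

**Theorem 3.** *Consider the model of Section II with $\alpha\gamma+\varepsilon<1$. If $\kappa\to\infty$ and $\bar g\to\infty$ with $\bar g^{1/\kappa}\to q\in[1,\infty]$, then*
$$R(\kappa,\bar g)\longrightarrow R^*(q).$$
*For unlimited packets, $R(\kappa,\infty)\le R^*(\infty)<h$ for every $\kappa$, and $R(\kappa,\infty)\to R^*(\infty)$ as $\kappa\to\infty$. The same statements hold when (4) is required of $x$ in place of $z$.*

*Proof.* For the lower bound, Theorem 1 applies directly if $q=\infty$. If $q<\infty$, take a finite $q'>q$. Then $\kappa-\log_{q'}\bar g\to\infty$, so Theorem 1 gives $\liminf R(\kappa,\bar g)\ge R^*(q')$. Let $q'\downarrow q$ and use Lemma 3.

For the upper bound, Theorem 2 applies directly if $q=1$. If $q>1$, take $1\le q'<q$. Then $\bar g/(q')^\kappa\to\infty$, so Theorem 2 gives $\limsup R(\kappa,\bar g)\le R^*(q')$. Let $q'\uparrow q$.

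If $\bar g=\infty$, Theorem 2 gives $R(\kappa,\infty)\le R^*(q')$ for every $\kappa$ and every finite $q'$. Let $q'\to\infty$ and use Proposition 1(ii). The last statement holds because Theorems 1 and 2 both cover stabilization. ∎

**Remark 2.** When $\alpha=\varepsilon=0$, the proof of Theorem 1 with $q=\infty$ and $\theta_0=1$ drops no packet. So on the lossless channel of [7] no limit is needed: $R(0,\infty)=R^*(\infty)$, with $\Psi(\mu)=\log\big(1+1/(1-2^{1-\mu})\big)$ for $\mu>1$.

For comparison, the sufficient rate of [7, Theorem 3], with parameters $b>1$ and $0<\rho_0<1$, is
$$\frac{A+\sigma}{\sigma\gamma+\ln(1/\rho_0)}\Big[1+\log\frac{b\gamma(A+\sigma)}{\ln(1+\rho_0e^{-(A+\sigma)\gamma})}\Big]_+ .$$
Since $\ln(1+x)\le x$, this exceeds $h$ whenever $(A+\sigma)\gamma\ge1/2$. The rate $R^*(\infty)$ is below $h$ even with losses. There is no conflict with the necessary condition of [7], which concerns one threshold rule. The price is in the transient: our constant $M$ depends on the frame length, and we have not optimized it. •

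### D. Example

Let $\alpha=0$ and $\varepsilon=1/2$, so that half of the packets may be lost. Then $C=\log(5/4)$ and $\mu_q=1/(1+q^{-1/2})$.

To find $\Psi(1)$, put $N_k=2^{k+1}-1$. Taking $\zeta=1$ in (5) gives
$$Z(\theta,1)\le\max_{k\ge0}\big\{1+(k+1)\sqrt\theta-N_k\theta\big\}\le1+\max_{k\ge0}\frac{(k+1)^2}{4N_k}=\frac43 .$$
Conversely, select the three strings of length at most one, with $\sqrt\theta=(1+2^{1-\mu})/6$. For $\mu\ge1$, this gives
$$\Psi(\mu)\ge\log\big(1+(1+2^{1-\mu})^2/12\big).$$
The right side has value $\log(4/3)$ and slope $-1/4$ at $\mu=1$. Hence $\Psi(1)=\log(4/3)$ and $r_\infty\le1/4$. Proposition 1 yields
$$R^*(\infty)=0\ \text{ if }h\gamma\le\log\tfrac54,\qquad R^*(\infty)=h-\frac{\log(4/3)}\gamma\ \text{ if }h\gamma\ge\log\tfrac43+\tfrac14 .$$

By (16), the large-delay limit of $R^*(q)$ is $h(1+q^{-1/2})$. It is $2h$ when the packet size grows subexponentially in $\kappa$, it is $3h/2$ when the size grows like $4^\kappa$, and it is $h$ when the size is unlimited.

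## V. Extension to vector systems

Let $x\in\mathbb R^d$ in (1), with the Euclidean norm. Let $A$ be any real matrix, with eigenvalues $\lambda_1,\dots,\lambda_d$. All coordinates share the single channel of Section II. Put
$$h=\frac1{\ln2}\sum_{i=1}^d[\operatorname{Re}\lambda_i+\sigma]_+, \tag{20}$$
and assume $h>0$.

**Theorem 4.** *With $h$ given by (20), the statements of Theorems 1–3 about estimation hold for the vector plant. The statements about convergence of $x$ hold if $(A+\sigma I,B)$ is stabilizable.*

*Proof.* Take $\Omega_0$ to be the ball of radius $L$. The plant dynamics were used only in Lemma 1 and in the last part of the proof of Theorem 2, so it suffices to extend these.

Let $F_t=e^{(A+\sigma I)t}$, with singular values $\varsigma_i(t)$, and put $\Pi(t)=\prod_i\max\{1,\varsigma_i(t)\}$. This is the largest norm of an exterior power of $F_t$. The largest spectral radius of these exterior powers is $2^{ht}$. Hence $\Pi(t)\ge2^{ht}$, and Gelfand's formula gives $t^{-1}\log\Pi(t)\to h$.

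Two initial conditions with the same record have a difference $\xi$ with $\|\xi\|\le2L$ and $\|F_t\xi\|\le2M$. In the basis of right singular vectors of $F_t$, the set $\Omega$ of Lemma 1 therefore lies in a box with sides $\min\{2L,2M/\varsigma_i(t)\}$. Its measure is at most $(2\max\{L,M\})^d/\Pi(t)$. This proves Lemma 1 for vector plants.

For sufficiency, the image of the unit ball under $F_T$ lies in a box with half-sides $\varsigma_i(T)$. This box is covered by
$$\prod_i\big\lceil\sqrt d\,\varsigma_i(T)\big\rceil\le(1+\sqrt d)^d\,\Pi(T)$$
cubes of half-side $1/\sqrt d$. For large $T$ this number is below $2^{h'T}$. If $\|z(kT)\|\le L_k$, the sensor uses (19) to name a cube containing $F_Tz(kT)/L_k$. At the end of the frame, the controller adds $L_{k+1}$ times the center of that cube to $\hat x$. The new error has norm at most $L_{k+1}$, and (4) follows by induction.

Under the stabilizability assumption, choose $K$ with $A+\sigma I-BK$ Hurwitz. Then $u=-K\hat x$ gives $\|x(t)\|=O(e^{-\sigma t})$, as before. ∎

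## VI. Conclusions

For an acknowledged channel that carries one packet at a time, with bounded delay and a loss budget in every window, we have found the limiting least payload rate over all triggering strategies. Losses lower the critical delay at which payload becomes necessary. With unlimited packet size, they cannot raise the rate to the data-rate bound unless they can block the channel forever. With limited size, the penalty is governed by $\bar g^{1/\kappa}$.

We have not determined the exact rate of a lossy channel at a fixed burst allowance, or the best transient constant at a given rate. Size-dependent delays and channels without acknowledgments are also not covered.
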